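\documentclass[aps,prl,reprint]{revtex4-2}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\JJ}{\mathbf{J}}
\newcommand{\EqRef}[1]{Eq.~\eqref{#1}}

\begin{document}

\title{Exact finite-size noise in sparse spiking networks with quenched couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Population density theories take their finite-size noise from independent neurons and insert it into a network whose wiring has been averaged out.
We determine this noise exactly, as $N\to\infty$, for a single frozen random network of $N$ identical neurons, each with $K$ delayed inputs and an independent initial state.
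On a fixed time interval, for any neuron model and coupling strength, the $N^{-1/2}$ fluctuations are Gaussian and solve a self-consistent linear equation.
Its source is the noise of independent neurons plus an explicit term set by the out-degree statistics.
Our main result is that the same law holds uniformly up to times $e^{o(N)}$, although the tree approximation behind it breaks down at times of order $\log N$.
For this we assume bounded out-degrees, neurons that forget their state and receive external white noise, a decaying linear response, and a small operator norm of the random part of the coupling matrix.
The assumptions admit time-dependent drive and, for suitable integrate-and-fire neurons, balanced excitation and inhibition with efficacies a small fixed multiple of $K^{-1/2}$.
The proof rests on a contraction inequality for threshold dynamics that retains the signs of the couplings.
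\end{abstract}

\maketitle

\paragraph{Finite systems with frozen disorder. ---}

A large but finite system fluctuates around its mean-field trajectory, and these fluctuations are usually represented by a noise of size $N^{-1/2}$ in the macroscopic equations.
For spiking neurons this leads to stochastic Fokker-Planck equations \cite{Brunel1999,Mattia2002}.
Vinci, Benzi and Mattia \cite{Vinci2021} fixed the noise by requiring the equation to be exact for uncoupled neurons.
They conjectured that the result also describes coupled networks out of equilibrium, and found close agreement with simulated power spectra.

The networks that such theories aim at have a fixed number $K$ of inputs per neuron, drawn once and for all.
The theories replace these inputs by white noise, although a superposition of spike trains is in general not Poissonian \cite{Lindner2006}, and they disregard the loops of the graph.
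In this Letter we make neither approximation.
We first compute the finite-size noise of the quenched network on fixed time intervals, and find when it is that of independent neurons (Theorem~\ref{th:short}).
We then prove that the result holds for all subexponential times in stable noisy networks whose couplings have a sufficiently weak random part (Theorem~\ref{th:long}).

\paragraph{Sparse networks and the self-consistent neuron. ---}

We count time $t=0,1,\dots$ in units of the shortest transmission delay.
The state $z_i(t)$ of neuron $i$ lies in a standard Borel space $E$ and records its membrane potential and recent spikes.
During the next step these spikes deliver the current $g(z_i(t))$ per unit efficacy.
Here $g$ is a bounded measurable map into a separable Hilbert space $H$, typically $L^2(0,1)$.
The initial states are independent with a common law, and given the present the neurons evolve independently:
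\begin{equation}
\begin{aligned}
z_i(t+1)&\sim p_t\big(\,\cdot\mid z_i(t),h_i(t)\big),\\
h_i(t)&=\textstyle\sum_j J_{ij}\,g(z_j(t)).
\end{aligned}
\label{eq:net}
\end{equation}
The Markov kernels $p_t$ are arbitrary.
They may contain a time-dependent drive, and they may be deterministic, as in an isolated network.
Because of the delay, continuous-time models take this form without discretization error.

Synapses belong to finitely many classes $c$, with efficacies $J_c$.
Every neuron has $K_c$ inputs of class $c$, and $K=\sum_cK_c$ is fixed.
Neuron $j$ has $d_j^c$ outputs of class $c$, with $\sum_jd_j^c=NK_c$.
Within each class, outputs are matched to inputs uniformly at random.
We assume that $\max d_j^c\le N^{o(1)}$ and that the limits
\begin{equation}
\Gamma_{cc'}=\lim_{N\to\infty}\frac1N\sum_j(d_j^c-K_c)(d_j^{c'}-K_{c'})-K_c\delta_{cc'}
\label{eq:Gamma}
\end{equation}
exist.
If every input picks its source independently, the out-degrees are asymptotically Poisson and $\Gamma=0$.
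Dale's law holds when each neuron has outputs of one class only.

Throughout, $\E$ and $\Prob$ refer to the dynamics at \emph{fixed} wiring, and limits hold in probability over the wiring.
They therefore survive conditioning on any event of probability bounded below, such as the absence of repeated connections when the degrees are bounded.

Let $x_i$ be the trajectory of neuron $i$.
By induction on time, there is exactly one law $\mu$ on trajectories such that a neuron with $K$ independent inputs of law $\mu$ itself has law $\mu$.
This self-consistent neuron is the known $N\to\infty$ limit at fixed times \cite{Derrida1987,Dummer2014,Lacker2023}.

\paragraph{Why is quenched wiring an obstacle? ---}

The self-consistent neuron is exact as long as the ancestors of a cell form a tree.
There are up to $K^t$ ancestors at depth $t$, so this stops being true at times of order $\log N$.
Power spectra are measured on much longer runs.

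The usual way to reach long times is to show that the influence of a single neuron dies out.
The standard criteria require the matrix of absolute values $|J_{ij}|$ to be small \cite{Bremaud1996,Hayes2006,Galves2013}.
With the balanced scaling $J\sim K^{-1/2}$ \cite{vanVreeswijk1996}, its row sums grow like $\sqrt K$.
These criteria also exclude strong mean feedback, even when that feedback is stable.
We will remove both limitations, after computing the noise at fixed times.

\paragraph{Exact form of the finite-size noise. ---}

Fix a horizon $T$.
For a bounded measurable function $f$ of the trajectory up to time $T$, put
\begin{equation}
\zeta_N(f)=N^{-1/2}\sum_i\big[f(x_i)-\mu(f)\big].
\end{equation}
Let $\LL_cf(y)$ be the mean of $f-\mu(f)$ for the self-consistent neuron, given that one specified input of class $c$ follows the trajectory $y$.
This is the full nonlinear effect of one presynaptic cell.
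Set
\begin{equation}
\LL=\sum_cK_c\LL_c,\qquad \hat f=(1-\LL)^{-1}f=\sum_{n\ge0}\LL^nf .
\end{equation}
The sum is finite, because each $\LL_c$ shortens the horizon by one step and annihilates functions of the initial state.

\begin{theorem}\label{th:short}
For any kernels $p_t$, any efficacies and any fixed $T$, the finite-dimensional laws and the covariances of $\zeta_N$ converge to those of the solution of
\begin{equation}
\zeta(f)=\zeta(\LL f)+\eta(f),
\label{eq:self}
\end{equation}
that is, $\zeta(f)=\eta(\hat f)$.
The noise $\eta$ is a centered Gaussian field with
\begin{multline}
\langle\eta(f)\eta(f')\rangle=\Cov_\mu(f,f')\\
+\sum_{c,c'}\Gamma_{cc'}\Cov_\mu(\LL_cf,\LL_{c'}f').
\label{eq:eta}
\end{multline}
\end{theorem}

\emph{Proof.}
Consider balls of radius $3T$, ignoring the direction of the edges.
Each has $N^{o(1)}$ vertices and contains a cycle with probability at most $N^{-1+o(1)}$.
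The neurons whose ball is not a tree therefore contribute $o(1)$ to the mean and to the covariance of $\zeta_N$.
Every other neuron $i$ has a trajectory of law $\mu$ up to time $T$.

For such an $i$, the trajectories $x_i$ and $x_j$ are independent unless the two neurons are joined by a path
\[
i\leftarrow\cdots\leftarrow m\rightarrow\cdots\rightarrow j
\]
whose arms have lengths $a,b\in[0,T]$.
This path is unique.
Let $c_1,\dots,c_a$ be the classes read from $i$ to $m$, and $c'_1,\dots,c'_b$ those read from $j$ to $m$.
The side inputs along the path are independent of each other and of $x_m$.
Hence $x_i$ and $x_j$ are independent given $x_m$, and conditioning along each arm shows that the covariance of $f(x_i)$ and $f'(x_j)$ is
\[
\Cov_\mu\big(\LL_{c_a}\cdots\LL_{c_1}f,\ \LL_{c'_b}\cdots\LL_{c'_1}f'\big).
\]

We count these paths starting from $m$.
Since in-degrees are constant, each output leads to an asymptotically uniform neuron, which has on average $K_c$ outputs of class $c$.
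If $ab=0$, the mean number of paths per neuron thus tends to the product of the $K_c$ along the path.
If $a,b\ge1$, we must choose two distinct outputs of $m$, of classes $c=c_a$ and $c'=c'_b$.
By \EqRef{eq:Gamma}, this replaces the factor $K_cK_{c'}$ by $K_cK_{c'}+\Gamma_{cc'}$.
A transposition in a matching changes each count by $N^{o(1)}$, so by Azuma's inequality the counts divided by $N$ concentrate.
Summing over all paths gives \EqRef{eq:eta} evaluated at $\hat f$ and $\hat f'$.

Finally, let $S$ be $N^{-1/2}$ times a sum of $N$ bounded centered variables with a dependency graph of degree less than $\Delta$.
Stein's estimate for local dependence \cite{Ross2011} bounds $|\E[S\phi(S)-\Var(S)\phi'(S)]|$ by $C\Delta^2N^{-1/2}(\|\phi'\|_\infty+\|\phi''\|_\infty)$.
Taking $\phi(x)=e^{iux}$ and integrating the resulting differential inequality over $u\in[0,1]$ gives
\begin{equation}
\big|\E e^{iS}-e^{-\Var(S)/2}\big|\le C\Delta^2N^{-1/2}.
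\label{eq:stein}
\end{equation}
Here $\Delta=N^{o(1)}$, and $\zeta_N(f)$ is linear in $f$, so the joint laws converge. \hfill$\square$

\paragraph{When is the noise that of independent neurons? ---}

The first term of \EqRef{eq:eta} is the noise of $N$ independent copies of the self-consistent neuron.
When $\Gamma=0$ it is the only term.
The principle of Ref.~\cite{Vinci2021}, that the noise may be computed from independent cells, is then exact at every coupling strength and out of equilibrium.
The cells must, however, have the law $\mu$, and the feedback must act through $\LL$ on all spike-train statistics, not only on the rate.

With one synaptic class and $\LL\ne0$, the principle holds if and only if the variance of the out-degree equals its mean.
For given in-degrees and efficacies, equal out-degrees minimize the variance of every observable, since $\Gamma\ge-\operatorname{diag}(K_c)$.
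None of this shows in $\mu$, which does not depend on the out-degrees.

As an illustration only, consider a stationary state and keep $\LL_c$ to first order in $J_c$.
Define the total output strengths and their mean,
\begin{equation}
w_j=\sum_cJ_cd_j^c,\qquad \kappa=\sum_cK_cJ_c .
\end{equation}
Equation~\eqref{eq:eta} then gives for the spectrum of the population rate
\begin{equation}
NP_\nu\simeq S\,\frac{1+\big(\Var w-\sum_cK_cJ_c^2\big)|\chi|^2}{|1-\kappa\chi|^2},
\label{eq:linear}
\end{equation}
where $S(\omega)$ and $\chi(\omega)$ are the spectrum and the transfer function of one neuron.
Degree corrections of this type are known from linear theories \cite{Pernice2011,Hu2013}.
Theorem~\ref{th:short} gives them to all orders in the efficacies.

\paragraph{Beyond the tree-like time scale. ---}

We separate the common part of the input from its random part:
\begin{equation}
h_i=\sum_jJ^0_{ij}\,g(z_j)+A(z),\quad A(z)=\frac1N\sum_jw_jg(z_j),
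\label{eq:split}
\end{equation}
where $J^0_{ij}=J_{ij}-w_j/N$.
Let $f$ now be a bounded real function of the state, for instance the number of spikes in the last step.
Write $\nu_N(t)=N^{-1}\sum_if(z_i(t))$, and let $\nu(t)$ be the corresponding mean under $\mu$.
We make four assumptions.

(H1) \emph{External noise.}
The update has the form $z(t+1)=\Psi_t(z(t),h+\xi,U)$.
Here $\xi$ is a standard white noise on $H$, and $U$ is any further independent randomness.

(H2) \emph{Forgetting.}
Let $\HH$ be the closure of the set of sums $\sum_lb_lg(z_l)$ with $\sum_l|b_l|\le\sum_cK_c|J_c|$.
There are $\varepsilon\in(0,1]$ and a universally measurable $\varrho:E^2\to[0,1]$, zero on the diagonal and bounded away from zero off it, with the following property.
For all $t,z,z'$ and $h\in3\HH$, the laws $p_t(\cdot|z,h)$ and $p_t(\cdot|z',h)$ have a coupling $(Z,Z')$ such that
\begin{equation}
\E\varrho(Z,Z')^2\le(1-\varepsilon)^2\varrho(z,z')^2 .
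\label{eq:forget}
\end{equation}
We fix $G$ with $|g(z)-g(z')|\le G\varrho(z,z')$.

(H3) \emph{Weak random part.}
The out-degrees are bounded, their empirical law converges, and with probability tending to one the operator norm of $\JJ^0=(J^0_{ij})$ satisfies
\begin{equation}
G\,\|\JJ^0\|\le\varepsilon/3 .
\label{eq:norm}
\end{equation}

(H4) \emph{Linear stability.}
In the self-consistent dynamics, give all neurons an extra input $u\in H$ at step $s$.
Differentiate the means of $g$ and $f$ at time $s+k$ with respect to $u$, at $u=0$.
Let $\gamma_k$ be the upper limit, as $s\to\infty$, of the sum of the norms of these two derivatives.
We assume that $\gamma_k\to0$.

\begin{theorem}\label{th:long}
Assume (H1)--(H4), and let $t_N\to\infty$ with $\log t_N=o(N)$.
Put $X_t=\sqrt N\,[\nu_N(t)-\E\nu_N(t)]$, and let $C(t,t')$ be the covariance that Theorem~\ref{th:short} assigns to $X_t$ and $X_{t'}$.
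Then $C$ is bounded, and the following hold as $N\to\infty$.

(a) $\max_{t\le t_N}|\nu_N(t)-\nu(t)|\to0$ in probability.

(b) For all real $\alpha_0,\dots,\alpha_m$, uniformly in $t\le t_N$,
\[
\E\,e^{i\sum_l\alpha_lX_{t+l}}-e^{-\frac12\sum_{k,l}\alpha_k\alpha_lC(t+k,t+l)}\to0 .
\]

(c) For every lag $k\ge0$, the time average along a single run satisfies
\[
\frac1{t_N}\sum_{t\le t_N}\big[X_tX_{t+k}-C(t,t+k)\big]\to0\quad\text{in }L^1 .
\]

If $G|\kappa|<\varepsilon/4$, then (H4) follows from (H1)--(H3).
\end{theorem}

The mean feedback $\kappa$ need not be small, provided it is stable, and no stationarity is required.
In a stationary state, (c) identifies the autocovariance whose Fourier transform is the power spectrum estimated in a simulation.

\paragraph{Integrate-and-fire neurons and balanced wiring. ---}

Consider neurons with $dV=(-V/\tau+\mu_{\rm ext}(t)+h)\,dt+dW$, bounded $\mu_{\rm ext}$, a hard threshold, a reset and a refractory time $\tau_r>0$.
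Let each spike deliver, after the delay, a bounded current pulse of finite duration.
The state keeps a spike in memory until both its pulse and $\tau_r$ have elapsed.
Then (H1) holds, and (H2) holds in each of two cases.

In the first case, active neurons also fire spontaneously at some positive rate.
After $\tau_r$, they leave the refractory state at the next ring of a Poisson clock.
In each step, with a probability $p>0$, the spontaneous clock rings and the release clock does not.
A run of such steps brings any state to the unique refractory state with no spike in memory.
Let $n(z)$ be the number of steps needed from a refractory state $z$.
For active states set $n(z)=\ell$, one more than the largest of these numbers.

For $z\ne z'$ put $\varrho^2=1-q^n$, where $q=p/2$ and $n=\max(n(z),n(z'))$.
Using the same randomness in both copies,
\[
\E\varrho(Z,Z')^2\le1-pq^{n-1}=1-2q^n\le(1-q^\ell)\varrho(z,z')^2 .
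\]
Thus (H2) holds for all inputs, and $\varepsilon$ and $G$ depend only on the neuron.

In the second case there is no extra randomness, but the potential is reflected at a lower bound.
Drive two copies with independent noises until their potentials meet while both are active, and with the same noise afterwards.
Inputs in $3\HH$ are uniformly bounded.
By Girsanov's theorem the states then merge within a fixed number of steps with probability bounded below, even if the inputs are chosen adaptively.
For $\vartheta>1$ close to one, the supremum over such inputs of $\E\,\vartheta^{\text{merging time}}$ is therefore bounded.
Take $\varrho^2$ proportional to this supremum off the diagonal; \EqRef{eq:forget} is its dynamic programming inequality.
Now $\varepsilon$ and $G$ also depend on a bound for $\sum_cK_c|J_c|$.

To check \EqRef{eq:norm} we use a theorem of Brito, Dumitriu and Harris \cite{Brito2022}.
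The biadjacency matrix of a uniformly random biregular bipartite graph with fixed degrees $d_1,d_2\ge3$ has second singular value at most $\sqrt{d_1-1}+\sqrt{d_2-1}+o(1)$, with probability tending to one.

Let half of the neurons be excitatory and half inhibitory, with efficacies $\pm j/\sqrt{K_0}$, $j>0$.
Let each neuron have $K_0\ge3$ distinct inputs of each kind and $2K_0$ outputs.
Then $\kappa=0$ and $\|\JJ^0\|\le4j$ with probability tending to one.
For neurons of the first kind, Theorem~\ref{th:long} therefore holds whenever $j\le\varepsilon/(12G)$, \emph{for every $K_0$, every initial law and every bounded drive}, although $\sum_l|J_{il}|=2j\sqrt{K_0}$ is arbitrarily large.

For one population with in- and out-degree $K$ and efficacy $\kappa/K$, we get $\|\JJ^0\|\le2|\kappa|/\sqrt K$.
For either kind of neuron and any $\kappa$, (H1)--(H3) then hold once $K$ is large, and only stability remains to be assumed.

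\paragraph{How can the signs of the couplings be used? ---}

We now prove Theorem~\ref{th:long}.
We first open the feedback loop, replacing $A(z)$ in \EqRef{eq:split} by a prescribed input $I\in\HH$.
Let $P_I$ be the resulting transition operator at any given step.

Write $z^{j\to a}$ for the configuration $z$ with its $j$th entry replaced by $a$.
For a bounded function $F$ on $E^N$ with values in a Hilbert space, define
\begin{equation}
[F]^2=\sup_{z,z'\in E^N}\sum_j\frac{|F(z^{j\to z'_j})-F(z)|^2}{\varrho(z_j,z'_j)^2},
\end{equation}
where terms with $z'_j=z_j$ are omitted.
We write $\sd Y=(\E|Y-\E Y|^2)^{1/2}$.

\begin{lemma}\label{lem}
Assume (H1), (H2) and \EqRef{eq:norm}, and put $\lambda=1-\varepsilon/4$.
Then, for $I\in\HH$,
\begin{equation}
[P_IF]\le\lambda\,[F].
\label{eq:contr}
\end{equation}
For all $z,z'$ and all $I,I'\in H$,
\begin{equation}
\begin{aligned}
|F(z)-F(z')|&\le\sqrt N\,[F],\\
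|P_IF(z)-P_{I'}F(z)|&\le\sqrt N\,[F]\,|I-I'|.
\end{aligned}
\label{eq:lip}
\end{equation}
If $Z$ has independent entries, then $\sd F(Z)\le[F]$ and, for $x>0$,
\begin{equation}
\Prob\big(|F(Z)-\E F(Z)|>[F]+x\big)\le e^{-x^2/(4[F]^2)}.
\label{eq:conc}
\end{equation}
\end{lemma}

\emph{Proof.}
The bound on $\sd F(Z)$ is the Efron--Stein inequality.
Its exponential version \cite{Boucheron2003} says that a real function of independent variables, whose squared one-coordinate changes always sum to at most $v$, exceeds its mean by $x$ with probability at most $e^{-x^2/(4v)}$.
Applying it to $|F-\E F|$ gives \EqRef{eq:conc}.

For the first line of \EqRef{eq:lip}, let $Z_j$ equal $z'_j$ with probability $s$ and $z_j$ otherwise, independently in $j$.
The derivative of $\E F(Z)$ in $s$ is the mean of a signed sum of $N$ one-coordinate changes at $Z$.
It is at most $\sqrt N[F]$ by the Cauchy--Schwarz inequality.
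For the second line, the derivative of $P_IF$ in a unit direction $v$ is the covariance of $F$ with $\sum_i\langle v,\xi_i\rangle$, which is at most $\sqrt N[F]$.

To prove \EqRef{eq:contr}, fix $z$ and $z'$.
Put $\varrho_j=\varrho(z_j,z'_j)$ and $\beta=G\|\JJ^0\|$.
Let $h$ be the vector of open-loop inputs at $z$; its entries lie in $3\HH$.
Replacing $z_j$ by $z'_j$ shifts $h$ by
\[
b_j=\big(J^0_{ij}\,[g(z'_j)-g(z_j)]\big)_{i\le N}\in H^N .
\]
By the Cameron--Martin formula, this shift amounts to weighting the noise by $W_j=\exp(\langle b_j,\xi\rangle-|b_j|^2/2)$.

Let $Z_j=\Psi_t(z_j,h_j+\xi_j,U_j)$, and define $Z'_j$ in the same way from $z'_j$, with the same input and randomness.
With $\Delta_j=F(Z^{j\to Z'_j})-F(Z)$ we have
\begin{multline}
P_IF(z^{j\to z'_j})-P_IF(z)=\E\Delta_j+\E[\Delta_j(W_j-1)]\\
+\E\big[(F(Z)-\E F(Z))(W_j-1)\big].
\label{eq:three}
\end{multline}
We divide by $\varrho_j$ and bound the $\ell^2$ norm in $j$ of each of the three terms.

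The first term is unchanged if we recouple the pairs $(Z_j,Z'_j)$ as in (H2), independently for different $j$.
Pointwise, $\sum_j|\Delta_j|^2/\varrho(Z_j,Z'_j)^2\le[F]^2$.
The Cauchy--Schwarz inequality and \EqRef{eq:forget} then give the bound $(1-\varepsilon)[F]$.

For the second term, $\sum_j|\Delta_j|^2\le[F]^2$ and
\[
\E(W_j-1)^2=e^{|b_j|^2}-1\le\varrho_j^2(e^{\beta^2}-1).
\]
This gives the bound $(e^{\beta^2}-1)^{1/2}[F]$.

The signs matter in the third term.
We use Schur's inequality $\|B\circ B'\|\le\|B\|\max_jB'_{jj}$ for the entrywise product of positive semidefinite matrices.
The matrix $B_{jl}=\langle b_j,b_l\rangle/(\varrho_j\varrho_l)$ is the entrywise product of $(\JJ^0)^\top\JJ^0$ with a Gram matrix whose diagonal is at most $G^2$.
Hence $\|B\|\le\beta^2$.
The Gram matrix of the variables $(W_j-1)/\varrho_j$ is
\[
\frac{e^{\langle b_j,b_l\rangle}-1}{\varrho_j\varrho_l}=\sum_{n\ge1}\frac{(\varrho_j\varrho_l)^{n-1}(B_{jl})^n}{n!}.
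\]
By Schur's inequality again, its norm is at most $e^{\beta^2}-1$.
The third term thus has $\ell^2$ norm at most $(e^{\beta^2}-1)^{1/2}\sd F(Z)$.

Adding the three bounds gives the factor $1-\varepsilon+2(e^{\beta^2}-1)^{1/2}$, which is at most $\lambda$ for $\beta\le\varepsilon/3$. \hfill$\square$

\paragraph{The open loop at all times. ---}

By passing to subsequences we may treat the wirings as a deterministic sequence that satisfies \EqRef{eq:norm}, and in which the frequency of every type of ball converges.
The limit is a random tree, on which each neuron has the law $\mu$.

Call $F=N^{-1}\sum_i\phi_i$ a \emph{local observable} if $\phi_i$ is a fixed bounded Hilbert-valued function of the ball of some fixed radius around $i$ and of the states in it.
Both $A$ and $\nu_N$ are local.
Since the degrees are bounded, $[F]\le C_F/\sqrt N$.
Here and below, $C_F$ depends on $F$ only through its radius and its bound.
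Let $F_t^\infty$ be the mean of $\phi$ at the root of the limiting tree at time $t$.
In particular $A^\infty_t$ is $\kappa$ times the mean of $g$, because the out-degree of the root does not affect its trajectory.

For prescribed inputs $I_t\in\HH$, let $P_{s,t}$ be the open-loop propagator from time $s$ to time $t$.
Let $\bar F_t$ be the open-loop mean of $F$ at time $t$, starting from the initial law.
By Lemma~\ref{lem}, $[P_{s,t}F]\le C_F\lambda^{t-s}/\sqrt N$.
Summing martingale increments, $F$ has open-loop variance at most $C_F/N$, for any deterministic or independent starting states.

Let $Q^u_t$ be one step of the true network with an extra common input $u$, and let $Q_{s,t}$ be the true propagator.
These operators map local observables to local observables.
By the Cameron--Martin formula on a ball, $Q_t^uF$ is twice differentiable in $u$, with bounds independent of $N$ and $t$.
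An open-loop step from $z$ is the step $Q_t^u$ with $u=I_t-A(z)$.

It follows that, over a fixed number of steps from independent initial states, open-loop means converge to those of the tree with deterministic extra inputs, namely $I_t$ minus $\kappa$ times the mean of $g$.
Indeed, with deterministic extra inputs this is just convergence of the ball frequencies.
By the variance bound and induction on the step, the actual values $I_t-A(z)$ converge in $L^2$ to the deterministic ones, and $Q_t^uF$ is Lipschitz in $u$.
The convergence is uniform in the starting time, in the inputs, and in $F$ of given radius and bound.

Now choose $I_t=A_t^\infty$.
The extra inputs on the tree then vanish, so $\bar F_t\to F^\infty_t$ for each $t$.
Restarting from the initial law at time $t-n$ changes $\bar F_t$ by at most $C_F\lambda^n$, by Eqs.~\eqref{eq:contr} and \eqref{eq:lip}.
Letting $N\to\infty$ at fixed $t$, the same bound holds on the tree.
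The restarted means converge uniformly in $t$, and $n$ is arbitrary.
Therefore
\begin{equation}
\sup_{t\ge0}|\bar F_t-F^\infty_t|\to0,
\label{eq:open}
\end{equation}
uniformly over $F$ of given radius and bound.

We can now prove the last assertion of Theorem~\ref{th:long}.
Change the inputs by $\delta I_r$ and telescope, placing the unperturbed propagator after each changed step.
By Lemma~\ref{lem}, the population means of $g$ and $f$ at time $t$ change by at most $Gm_t$ and $Cm_t$, where $m_t=\sum_{r<t}\lambda^{t-1-r}|\delta I_r|$.
These bounds pass to the tree.
(For inputs outside $\HH$, the proof of \EqRef{eq:contr} works with a larger constant, which suffices for convergence over finitely many steps.)
In the experiment of (H4), $\delta I_s=u$, and afterwards $\delta I_t$ is $\kappa$ times the change in the mean of $g$.
Hence $m_{t+1}\le(\lambda+G|\kappa|)m_t$ for $t>s$, and $\gamma_k$ decays exponentially if $G|\kappa|<\varepsilon/4$.

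\paragraph{Closing the feedback loop. ---}

We compare the open and the closed loop in both directions.
Let $z(t)$ be the true network and put $y_t=A(z(t))-I_t$.
Let $D_{r,t}$ be $P_{r,t}F(z(r))$ minus its conditional mean given the past, or minus its mean if $r=0$.
Conditionally, $D_{r,t}$ obeys the variance and tail bounds of Lemma~\ref{lem} with seminorm $C_F\lambda^{t-r}/\sqrt N$.
A true step is an open-loop step with input $A(z)$.
Telescoping and using \EqRef{eq:lip}, for $s\le t$ we get
\begin{multline}
|P_{s,t}F(z(s))-\bar F_t|\le\sum_{r\le s}|D_{r,t}|\\
+C_F\sum_{r<s}\lambda^{t-r}|y_r|.
\label{eq:first}
\end{multline}

For the other direction, fix a window $t=s+n$.
Define
\[
R_{r,t}=\partial_uQ_r^uQ_{r+1,t}F\big|_{u=0},\qquad e_r=P_{s,r}A-I_r .
\]
The response $R_{r,t}$ is a local observable with values in the Hilbert--Schmidt operators.
In the identity
\[
P_{s,t}-Q_{s,t}=\sum_{r=s}^{t-1}P_{s,r}(P_{r,r+1}-Q_{r,r+1})Q_{r+1,t},
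\]
expand each difference to first order in $u=I_r-A$.
Since $R_{r,t}$ and $A$ have open-loop variance $O(1/N)$, we obtain, pointwise on $E^N$,
\begin{multline}
Q_{s,t}F=P_{s,t}F+\sum_{r=s}^{t-1}(P_{s,r}R_{r,t})\,e_r\\
+O_n\Big(\frac1N+\sum_{r=s}^{t-1}|e_r|^2\Big).
\label{eq:second}
\end{multline}

For $F=\nu_N$ and $F=A$, the tree mean of $R_{r,t}$ at time $r$ is, respectively, the response of $f$ and $\kappa$ times the response of $g$ in (H4).
So there is $T_n$ such that its norm is at most $C(\gamma_{t-r}+\lambda^n)$ whenever $s\ge T_n$.
Put
\[
\theta_n=\lambda^n+\sum_{k<n}\lambda^k\gamma_{n-k},
\]
which tends to zero.
Below, $C$ does not depend on $n$, while $C_n$ may.
We may enlarge $t_N$ freely, for instance to $2t_N$.

Take $I_t=A_t^\infty$ and a small $\delta>0$.
We claim that the following hold for all $t\le t_N$, outside an event of probability $e^{-cN}$:
\begin{itemize}
\item $\sum_{r\le t}|D_{r,t}|\le\delta^2$ for the observable $A$ and for its responses $R_{t,t+k}$, $1\le k\le n$;
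\item $|A(z(t))-Q_{t-n,t}A(z(t-n))|\le\delta^2$ if $t\ge n$;
\item $|y_t|\le\delta$ if $t\le T_n+n$.
\end{itemize}
For the first item, apply \EqRef{eq:conc} to $D_{r,t}$ with a threshold proportional to $\delta^2\lambda^{(t-r)/2}$, and sum the probabilities over $r$.
The other two involve a bounded number of martingale increments of local observables, so \EqRef{eq:conc} applies again.
The third also uses the convergence of means at fixed times.
The union over $t$ costs only a factor $e^{o(N)}$.

On this event we show by induction that $|y_t|\le\delta$ for all $t\le t_N$.
Suppose this holds before time $t=s+n$, where $s\ge T_n$.
Equations~\eqref{eq:open} and \eqref{eq:first} give, at $z(s)$ and for large $N$,
\[
|e_r|\le2\delta^2+C\lambda^{r-s}\delta\qquad(s\le r\le t).
\]
They also show that $P_{s,r}R_{r,t}$ is within $C_n\delta$ of its tree mean.
Equation~\eqref{eq:second} with $F=A$ then yields
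\[
|y_t|\le C\theta_n\delta+C_n\delta^2 .
\]
Choose $n$ with $C\theta_n\le1/2$, and then any $\delta\le1/(2C_n)$.
This closes the induction.

We insert this bound in \EqRef{eq:first}, and treat its martingale term as in the first item.
For any local observables $F_t$ of uniformly bounded radius and size, and any $\delta>0$, there is $c>0$ such that, for large $N$,
\begin{equation}
\Prob\Big(\max_{s\le t\le t_N}|P_{s,t}F_t(z(s))-(F_t)^\infty_t|>\delta\Big)\le e^{-cN}.
\label{eq:lln}
\end{equation}
Taking $s=t$ and $F_t=\nu_N$ proves (a).

\paragraph{Fluctuations at long times. ---}

To reach the scale $N^{-1/2}$ we change the reference input to $I_t=\E A(z(t))$.
By \EqRef{eq:lln} it differs from $A^\infty_t$ by $o(1)$, uniformly in $t\le t_N$.
By Lemma~\ref{lem}, \EqRef{eq:lln} therefore remains true for the new propagators.
Put
\[
v=N^{-1/2}+\max_{t\le t_N}\sd A(z(t)).
\]
Now $\|y_t\|_2\le v$, so \EqRef{eq:first} gives
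\begin{equation}
\sd P_{s,t}F(z(s))\le C_F\lambda^{t-s}v .
\label{eq:sdP}
\end{equation}

Fix $n$ and evaluate \EqRef{eq:second} at $z(s)$.
The difference $Q_{s,r}A-I_r$ is a conditional mean of $y_r$, so its $L^2$ norm is at most $v$.
Applying \EqRef{eq:second} with $F=A$ to the windows $[s,r]$, for $r=s,s+1,\dots$ in turn, gives $\|e_r\|_2\le C_nv$.

By \EqRef{eq:lln}, both $e_r$ and the deviation of $P_{s,r}R_{r,t}$ from its tree mean are smaller than any fixed constant, outside an exponentially unlikely event.
Both are also bounded.
In \EqRef{eq:second} we may thus replace $P_{s,r}R_{r,t}$ by its tree mean and drop the remainder, at a cost $o(v)$ in $L^2$.
With \EqRef{eq:sdP}, for $F=A$ or $F=\nu_N$ and $T_n\le s\le t_N-n$,
\begin{equation}
\sd Q_{s,s+n}F(z(s))\le\big(C\theta_n+o(1)\big)\,v .
\label{eq:memory}
\end{equation}

The last $n$ steps add at most $C_n/\sqrt N$ to the standard deviation of $A$.
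Times before $T_n+n$ obey the same bound.
Hence $v\le C_n/\sqrt N+(C\theta_n+o(1))v$, and one sufficiently large $n$ gives
\begin{equation}
v\le C/\sqrt N .
\label{eq:v}
\end{equation}
By \EqRef{eq:sdP} with $s=t$, the variances of $X_t$ are uniformly bounded, and so is $C(t,t')$.
Equations~\eqref{eq:memory} and \eqref{eq:v} say that the remote past is forgotten on the scale of the fluctuations themselves.

Let $X=\sum_l\alpha_lX_{t+l}$, and let $\sigma_t^2$ be the variance that Theorem~\ref{th:short} assigns to it.
Take any $n$, and put $s=t-n$ and $\bar\theta_n=\sup_{n'\ge n}\theta_{n'}$.
Theorem~\ref{th:short} covers any bounded set of times, so we may assume $s\ge\max_{l\le m}T_{n+l}$.
Then $X'=X-\E[X|z(s)]$ satisfies
\begin{equation}
\|X-X'\|_2\le C\bar\theta_n+o(1).
\label{eq:approx}
\end{equation}

Given $z(s)$, the variable $X'$ is a normalized sum with a dependency graph of bounded degree, so \EqRef{eq:stein} applies to it.
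Its conditional variance is a local observable of $z(s)$.
By \EqRef{eq:lln}, this variance differs from its tree mean $V_{t,n}$ by $o(1)$ in $L^1$, uniformly in $t\le t_N$.
Thus
\[
|\E e^{iX}-e^{-V_{t,n}/2}|\le C\bar\theta_n+o(1)
\]
uniformly in these $t$.

To identify $V_{t,n}$, fix $t$ and let $N\to\infty$ in \EqRef{eq:approx}.
Theorem~\ref{th:short} gives $|\sigma_t^2-V_{t,n}|\le C\bar\theta_n^2$.
This inequality no longer involves $N$, and its constant does not depend on $t$.
It can therefore be used at all the times under consideration.
Letting $n\to\infty$ proves (b).

For (c), subtract from $X_t$ and $X_{t+k}$ their conditional means given $z(t-n)$.
This changes their product by at most $C\bar\theta_n+o(1)$ in $L^1$.
By the argument just given, the conditional mean of the new product is within $C\bar\theta_n+o(1)$ of $C(t,t+k)$ in $L^1$.
By local dependence, the new product has second moment at most $C_n$.
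Once their conditional means are subtracted, products more than $n+k$ steps apart are orthogonal, so their time average tends to zero in $L^2$.
Letting $n\to\infty$ proves (c) and completes the proof of Theorem~\ref{th:long}. \hfill$\square$

\paragraph{Conclusions. ---}

Equations~\eqref{eq:self} and \eqref{eq:eta} give the leading finite-size fluctuations of a quenched sparse network in terms of one self-consistent neuron and the covariance of the out-degrees.
They involve no diffusion, Poisson or renewal approximation.
Under (H1)--(H4) they hold for all subexponential times, so the loops of the graph leave no trace in the leading-order covariance.

Other approaches to finite-size effects mostly concern networks whose neurons share the same recurrent input.
They include the mesoscopic equation of Ref.~\cite{Schwalger2017}, the central limit theorem of Ref.~\cite{Chevallier2017}, and the limits with common noise of Refs.~\cite{Erny2019,Hambly2026}.
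Gaussian limits for local statistics of the configuration model were proved by Barbour and R\"ollin \cite{Barbour2019}.
The resolvent form of mean-field fluctuations goes back to Tanaka \cite{Tanaka1984}, and our sum over paths is a nonlinear counterpart of the motif expansions of Refs.~\cite{Pernice2011,Hu2013}.
The new content of Theorem~\ref{th:short} is the explicit noise \eqref{eq:eta}.

For Theorem~\ref{th:long} the closest antecedents are the spectral conditions for rapid mixing of Ising models \cite{Bauerschmidt2019,Eldan2022}, which also exploit cancellations between couplings.
Those results rely on a Gibbs measure.
Lemma~\ref{lem} needs no reversibility, no knowledge of the stationary state and no smoothness of the spiking mechanism.

Several regimes are covered here only at fixed times.
They are isolated networks, couplings beyond \EqRef{eq:norm}, unbounded (in particular Poisson) out-degrees, and states without a decaying response, such as bifurcation points and autonomous oscillations.
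The constant in \EqRef{eq:norm} is not meant to be sharp.
At long times the fluctuations are centered on the mean of the given network, which we have shown to be $\nu(t)+o(1)$, not $\nu(t)+o(N^{-1/2})$.
Finally, our results concern the principle used in Ref.~\cite{Vinci2021} to determine the noise, and not the accuracy of its two-dimensional Markovian embedding.

\end{document}
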